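# Communication Bounds for Loop Nests with Arbitrary Strides: Three, Four and Five Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data movement needed by a convolution depends on its strides as well as its loop bounds. We study this dependence for general loop nests over a box, in which iterations may be freely reordered and each array is accessed through one integer affine subscript. Our constants are independent of the loop bounds and of the subscript coefficients. For three arrays, we determine the optimal communication within a factor depending only on the number of loops. It is the maximum of eight expressions in lattice point counts. For four arrays, provided no two iterations make identical accesses, we determine it within a factor $O(M^\epsilon)$ for every fixed $\epsilon>0$, where $M$ is the cache size. Here no formula with finitely many powers of $M$ is accurate within a constant. For five arrays, we give nests, with strides exponential in a power of $M$, on which every Hölder–Brascamp–Lieb lower bound is too small by a factor $\Omega(M^{1/135})$.

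## 1 Introduction

Many numerical kernels spend more time and energy moving operands than computing with them, so one wants the execution order that moves the fewest words. Demmel and Dinh [DD18] found such an order for the convolutional layer

$$Out(k,h,w,b)\mathrel{+}=Image(r+\sigma_ww,\;s+\sigma_hh,\;c,\;b)\times Filter(k,r,s,c).\tag{1}$$

Their result is tight within a constant for all loop bounds and strides. It relies on a lifting from seven loops to nine designed for (1), and on a computer check of 200 parameter regions. They asked for a generalization to arbitrary nested loops.

The strides are an essential part of that question. The Hölder–Brascamp–Lieb (HBL) lower bounds of [CDKSY13, CDKSY15] are attained by the tilings of [DR16] when the subscripts are fixed and the loop bounds are large. However, those bounds use only ranks of subgroups, so they are the same for every positive stride in (1), whereas the true cost is not. Tight results for all loop bounds are known when subscripts are coordinate projections [DD20], which excludes strides. The bounds for (1) were sharpened and extended to parallel machines in [CDDHH22]. Automatic lower bounds for affine programs are available [OLPSR19], without a general guarantee of tightness.

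In this paper all subscript coefficients are parameters. Our first contribution is a solution for every reorderable nest with three arrays, including every tensor contraction of two operands with strided, dilated or skewed subscripts. With $N$ iterations and a cache of size $M$, the optimal number of words moved is

$$\Theta\left(\max_{j\ne k}\left(\frac N{p_j},\ \frac N{Mp_{jk}},\ \frac N{M^2p_{123}},\ \frac N{(M\tau)^{1/2}}\right)\right).\tag{2}$$

Here $p_J$ counts the differences of iterations that leave the subscripts of the arrays in $J$ unchanged. The number $\tau$ counts *triangles*: triples of such differences, one for each array, with sum zero. The constants depend only on the number of loops.

Our second contribution is a lower bound for any number of arrays, in which triangles are replaced by the solutions of an arbitrary linear system. For four arrays and iterations with distinct accesses, we show that for each $\epsilon>0$ a fixed finite family of these bounds is attainable within a factor $O(M^\epsilon)$. The tiles come from a general lifting procedure based on the reflection functors of [BGP73].

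Our third contribution shows that both thresholds are real. With four arrays, infinitely many powers of $M$ occur, and liftings of bounded dimension do not suffice. With five arrays and very large strides, HBL inequalities lose a power of $M$, even with the best constants for the given loop bounds. This parallels the finite, tame and wild behavior of three, four and five subspaces of a vector space.

Section 2 gives the model, and Section 3 reviews (1) and the sets that we use as tiles. Sections 4 and 5 prove the lower and upper bounds. Section 6 gives the two impossibility results, and Section 7 treats dilated convolutions and parallel execution.

## 2 Loop Model

We consider nests with $d$ loops and $m\ge3$ distinct arrays:

$$\text{for }x\in\mathcal I=\prod_{i=1}^d\{0,\dots,L_i-1\}:\qquad\text{operate on }A_1(\phi_1x),\dots,A_m(\phi_mx).$$

The $\phi_j$ are arbitrary integer matrices. Constant offsets in subscripts do not affect the cost, so we omit them. Let $N=|\mathcal I|$.

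Iterations may run in any order, and each needs its $m$ operands in a cache of $M\ge m$ words. The cache starts empty. An element enters it by a load, except that an output may be created there. Modified elements must be stored before they are evicted and before the computation ends. Let $\mathcal W$ be the least possible number of loads and stores. The *footprint* of a set $V$ is $\max_j|\phi_jV|$.

Put

$$D=\mathcal I-\mathcal I,\qquad P_j=D\cap\ker\phi_j,\qquad P_J=\bigcap_{j\in J}P_j,\qquad p_J=|P_J|.$$

Let $\Lambda=Mp_{\{1,\dots,m\}}$. Thus $\Lambda=M$ unless two iterations make identical accesses.

A *pattern* $\Gamma$ is an integer $c\times n$ matrix, $n>c\ge0$, in which each column $i$ is labeled by an array $j(i)$. Define

$$\tau_\Gamma=\#\Big\{z\in\prod_{i=1}^nP_{j(i)}:\ \sum_i\Gamma_{ki}z_i=0\text{ for all }k\Big\},\qquad\rho_\Gamma=(\tau_\Gamma M^c)^{1/(n-c)}.$$

Note that $\rho_\Gamma\ge1$. Let $\rho_\ell$ be the least $\rho_\Gamma$ over patterns with at most $\ell$ columns and entries in $[-\ell,\ell]$.

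For three arrays, let $\Delta=\{z\in P_1\times P_2\times P_3:z_1+z_2+z_3=0\}$ and $\tau=|\Delta|$. We will need only eight patterns, whose minimum is

$$\rho_*=\min_{j\neq k}\big(p_j,\ Mp_{jk},\ M^2p_{123},\ (M\tau)^{1/2}\big).$$

We write $\lesssim$ and $\asymp$ for comparisons up to constants. **These constants never depend on $M$, the $L_i$ or the $\phi_j$.** Logarithms are natural, and $\mathrm H$ denotes Shannon entropy.

## 3 Review of Convolutions and Progressions

In (1), write the loop bounds in capitals. As in [DD18], assume $\sigma_w\le R\le\sigma_wW$ and $\sigma_h\le S\le\sigma_hH$. Any two subscripts determine the iteration, so $p_{jk}=p_{123}=1$. A triangle is determined by a displacement $(w,h)$ that can be canceled in $Image$ by a displacement of $(r,s)$. Hence $\tau\asymp RS/(\sigma_w\sigma_h)$, and (2) becomes

$$\max\Big(BKWH,\ \sigma_w\sigma_hBCWH,\ CKRS,\ \frac NM,\ BCKWH\Big(\frac{RS\sigma_w\sigma_h}M\Big)^{1/2}\Big).$$

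This is the bound of [DD18]. Their tiles are linear images of nine-dimensional boxes, and we generalize them as follows.

A *progression of rank $r$* is a set $A=\psi(\mathbb Z^r\cap B)$, where $\psi$ is an integer matrix and $B\subset\mathbb R^r$ is nonempty, compact, convex and symmetric about $0$. The set $B$ may have empty interior. We regard $(\psi,B)$ as part of the data and put $A(\lambda)=\psi(\mathbb Z^r\cap\lambda B)$. A sum of at most $k$ elements of $A$ lies in $A(k)$.

Products, linear images, intersections with kernels, sums and intersections of progressions are progressions. For $A\cap A'$, use the body $\{(u,u')\in B\times B':\psi u=\psi'u'\}$. Under these operations ranks at most add, and each operation commutes with $A\mapsto A(\lambda)$. The sets $D$, $P_J$ and $\Delta$ are progressions.

The following facts are standard in additive combinatorics [TV06].

**Lemma 3.1.** *Let $A,Z$ be progressions of bounded rank, and let $f$ be an integer matrix.*

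*(a) If $A$ has rank $r$ and $k\ge1$, then $A(k)$ is covered by at most $(4k+1)^r$ translates of $A$.*

*(b) Every fiber of $f$ in $A$ has size $\lesssim|A\cap\ker f|$, and $|A|\asymp|fA|\,|A\cap\ker f|$.*

*(c) If $|Z|\lesssim x\lesssim|Z+A|$, then $|Z+A(\lambda)|\asymp x$ for some $\lambda\in[0,1]$.*

*(d) If $A\subseteq D(k)$ with $k$ bounded, then $O(N/|A|)$ translates of $A$ cover $\mathcal I$.*

*Proof.* (a) By volume packing in the span of $B$, at most $(4k+1)^r$ translates of $B/2$ cover $kB$. Lattice points in the same translate differ by a point of $\mathbb Z^r\cap B$.

(b) A fiber translates into $A(2)\cap\ker f$. Also $|fA|\,|A\cap\ker f|\le|A(2)|$. Now apply (a).

(c) For small $\lambda$ we have $A(\lambda)=\{0\}$. By (a), doubling $\lambda$ multiplies $|Z+A(\lambda)|$ by at most a constant.

(d) Take a maximal $X\subseteq\mathcal I$ whose translates $x+A$ are disjoint. Then $|X||A|\le|\mathcal I+D(k)|\lesssim N$ and $\mathcal I\subseteq X+A(2)$. Apply (a). $\square$

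## 4 Communication Lower Bounds

We use the usual division of an execution into rounds [HK81, CDKSY13].

**Lemma 4.1.** *Suppose every $V\subseteq\mathcal I$ with footprint $F\le3M$ satisfies $|V|\le\rho F$. Then $\mathcal W\ge N/(6\rho)$.*

*Proof.* If $\mathcal W<M$, apply the hypothesis to $\mathcal I$, whose footprint is at most $\mathcal W$. Otherwise, cut an optimal execution into at most $2\mathcal W/M$ rounds of at most $M$ transfers. An element used in a round is in cache at its start, is in cache at its end, or is transferred during it. So each round has footprint at most $3M$ and performs at most $3M\rho$ iterations. $\square$

### 4.1 Communication lower bounds for strided nests

**Theorem 1.** *(a) Every three-array nest has $\mathcal W\gtrsim N/\rho_*$, with a constant depending only on $d$.*

*(b) For every $m$ and $\ell$, every $m$-array nest has*

$$\mathcal W\ge\frac N{\rho_\ell}\exp\big(-O((\log\Lambda)^{2/3})\big),$$

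*with a constant depending only on $d,m,\ell$.*

In (a), the terms $N/p_j$ are the numbers of array elements accessed, up to constants. The terms with $p_{jk}$ and $p_{123}$ count the pairs and triples of operands that must meet in cache. The triangle term generalizes the small-filter bound of [DD18].

### 4.2 Proof of the lower bound $N/\rho_*$

Two iterations with the same subscripts in all arrays of $J$ differ by an element of $P_J$. Therefore

$$|V|\le p_J\prod_{j\in J}|\phi_jV|.\tag{3}$$

The remaining inequality uses path counting in the manner of Katz and Tao [KT99].

**Lemma 4.2.** *Every nonempty $V\subseteq\mathcal I$ satisfies $|V|^2\lesssim\tau\,|\phi_1V|\,|\phi_2V|\,|\phi_3V|$.*

*Proof.* Choose $X_0$ uniformly in $V$. For $j=1,2,3$, choose $X_j$ uniformly in the fiber of $\phi_j|_V$ containing $X_{j-1}$. Each $X_j$ is uniform on $V$, so

$$\mathrm H(X_0,X_1,X_2,X_3)=4\log|V|-\sum_j\mathrm H(\phi_jX_0).$$

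Given $X_0$ and $X_3$, the steps $X_j-X_{j-1}\in P_j$ have a prescribed sum. By Lemma 3.1(b) there are $O(\tau)$ possibilities for them. Hence the left side is at most $2\log|V|+\log\tau+O(1)$. Finally, $\mathrm H(\phi_jX_0)\le\log|\phi_jV|$. $\square$

If $V$ has footprint $F\le3M$, then (3) and Lemma 4.2 give $|V|\lesssim\rho_*F$. Lemma 4.1 now proves Theorem 1(a).

### 4.3 Proof of the lower bound for general patterns

**Lemma 4.3.** *Let $\Gamma$ be a $c\times n$ pattern. Put $\|\Gamma\|=\sum_{k,i}|\Gamma_{ki}|$ and $\gamma=\max(1,12\|\Gamma\|\sqrt{nd})$. Every nonempty $V\subseteq\mathcal I$ satisfies*

$$|V|^{n-c}\le\tau_\Gamma\,\exp\big(\gamma(1+\log|V|)^{2/3}\big)\prod_{i=1}^n|\phi_{j(i)}V|.$$

The proof compares an extremal distribution with its sums and their fibers, as in [GN14, GGMT25]. We add a concave penalty, which forces the extremal distribution to have small doubling.

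*Proof.* For a finitely supported random variable $X$ in $\mathbb Z^d$, put

$$\Phi(X)=(n-c)\mathrm H(X)-\sum_i\mathrm H(\phi_{j(i)}X),\qquad g(h)=\gamma(1+h)^{2/3}.$$

Let $X$ maximize $\Phi(X)-g(\mathrm H(X))$ over distributions on $\mathcal I$, and call the maximum $\Psi$. It suffices to show $\Psi\le\log\tau_\Gamma$, since the uniform distribution on $V$ is a competitor.

Let $X'$ be an independent copy of $X$. Put $S=X+X'$, $h=\mathrm H(X)$ and $\delta=\mathrm H(S)-h\in[0,h]$. Then $\mathrm H(X\mid S)=h-\delta$.

*Step 1: $\delta$ is small.* For each linear $\phi$,

$$\mathrm H(\phi S)+\mathrm H(\phi X\mid S)\le\mathrm H(\phi S)+\mathrm H(\phi X\mid\phi S)=2\mathrm H(\phi X).$$

Consequently

$$2\Psi+2g(h)=2\Phi(X)\le\Phi(S)+\mathbb E_s\,\Phi(X\mid S=s).\tag{4}$$

By maximality and concavity, the last term is at most $\Psi+g(h-\delta)$.

The support of $S$ lies in $2^d$ disjoint translates of $\mathcal I$. Conditioning on which translate contains $S$ lowers its entropy by at most $d$ on average, and raises no entropy on average. Since $\Phi$ is translation invariant, maximality and concavity give $\Phi(S)\le\Psi+g(h+\delta)+nd$.

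Substituting into (4), and bounding $g''$ on $[0,2h]$, we get

$$\tfrac29\gamma(1+2h)^{-4/3}\delta^2\le2g(h)-g(h+\delta)-g(h-\delta)\le nd.$$

Thus $\delta\le4\sqrt{nd}\,(1+h)^{2/3}$.

*Step 2: linear combinations have small entropy.* For $Y$ independent of $X$, let $e(Y)=\mathrm H(X+Y)-h$. We use two standard consequences of submodularity [KV83, Tao10]:

- If $X,Y,Y'$ are independent, then $e(Y+Y')\le e(Y)+e(Y')$.
- If $U$ is independent of the pair $(Y,Y')$, then $\mathrm H(Y-Y')+\mathrm H(U)\le\mathrm H(Y+U)+\mathrm H(Y'+U)$.

The second holds because $(Y+U,Y'+U)$ and $(Y,Y')$ each determine $Y-Y'$ and together determine $(Y,Y',U)$.

Take $U$ to be a further independent copy of $X$. The choice $(Y,Y')=(X,X')$ gives $e(-X')\le2\delta$. The choice $(Y,Y')=(X+aX',\mp X')$ then gives $e((a\pm1)X')\le e(aX')+3\delta$. Hence $e(aX')\le3|a|\delta$ for all integers $a$.

For independent copies $X_1,\dots,X_n$ of $X$, the sums $Y_k=\sum_i\Gamma_{ki}X_i$ therefore satisfy

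$$\mathrm H(Y_k)\le h+e(Y_k)\le h+3\delta\sum_i|\Gamma_{ki}|.$$

*Step 3: counting.* Two tuples in $\mathcal I^n$ that give the same values to all $\phi_{j(i)}X_i$ and all $Y_k$ differ by a tuple counted by $\tau_\Gamma$. So

$$nh\le\sum_i\mathrm H(\phi_{j(i)}X)+ch+3\|\Gamma\|\delta+\log\tau_\Gamma.$$

By Step 1, $3\|\Gamma\|\delta\le g(h)$. This gives $\Psi\le\log\tau_\Gamma$. $\square$

If $V$ has footprint $F\le3M$, then (3) gives $\log|V|=O(\log\Lambda)$. Lemma 4.3 then gives $|V|\le F\rho_\Gamma\exp(O((\log\Lambda)^{2/3}))$, and Lemma 4.1 proves Theorem 1(b).

## 5 Communication Optimal Algorithms

For $m\ge5$, let $\lambda_m\in(0,1)$ solve $\lambda+1/\lambda=m-2$. For example, $\lambda_5=0.381\ldots$.

**Theorem 2.** *(a) Every three-array nest has $\mathcal W\asymp N/\rho_*$, with constants depending only on $d$.*

*(b) For every $d$ and $\epsilon>0$ there is an $\ell$ such that every four-array nest with $d$ loops satisfies*

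$$\Lambda^{-\epsilon}\,\frac N{\rho_\ell}\ \lesssim\ \mathcal W\ \lesssim\ \Lambda^{\epsilon}\,\frac N{\rho_\ell}.$$

*(c) For every $m\ge5$, $d$ and $\epsilon>0$ there is an $\ell$ such that every $m$-array nest with $d$ loops satisfies $\mathcal W\lesssim\Lambda^\epsilon N/\min(\rho_\ell,M^{\lambda_m})$.*

*In (b) and (c) the constants depend only on $d,m,\epsilon$. Each upper bound is attained by covering $\mathcal I$ with translates of one progression, of rank $O(d)$ in (a) and at most $\ell$ otherwise.*

The lower bounds follow from Theorem 1. For the upper bounds, it suffices to find a small progression that meets every kernel in many points.

**Lemma 5.1.** *Let $T\subseteq D(k)$ be a progression, with $k$ and the rank bounded. Suppose $|T\cap\ker\phi_j|\gtrsim\rho$ for all $j$, and $|T|\lesssim\kappa\rho M$ with $\kappa\ge1$. Then $\mathcal W\lesssim\kappa^mN/\rho$.*

*Proof.* By Lemma 3.1(b), $T$ has footprint $\lesssim|T|/\rho\lesssim\kappa M$. Cover $\mathcal I$ by $O(N/|T|)$ translates of $T$, and assign each iteration to one translate containing it.

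For each translate, split the needed elements of each array into $O(\kappa)$ blocks of at most $\lfloor M/m\rfloor$ words. For each of the $O(\kappa^m)$ choices of one block per array, load the blocks, run the assigned iterations that use them, and store the results. Each choice costs $O(|T|/\rho)$. $\square$

### 5.1 Determining the optimal tiling for three arrays

Write $\rho=\rho_*$ and $[x]=\max(x,1)$. Each of the four steps below applies Lemma 3.1(c), with a separate $\lambda$ for each set constructed. The required upper bounds on the target sizes are exactly the eight inequalities defining $\rho_*$.

1. Choose $Z=P_{123}(\lambda)$ with $|Z|\asymp[\rho/M^2]$.

2. For each pair $jk$, choose $Z_{jk}=Z+P_{jk}(\lambda)$ with $|Z_{jk}|\asymp[\rho/M]$.

3. Let
$$E_0=\{(u-w,\ v-u,\ w-v):u\in Z_{12},\ v\in Z_{23},\ w\in Z_{13}\}.$$
The defining map vanishes when $u=v=w\in Z$. By Lemma 3.1(b),
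$$|E_0|\lesssim[\rho/M]^3/[\rho/M^2]\le[\rho^2/M].$$
Choose $E=E_0+\Delta(\lambda)$ with $|E|\asymp[\rho^2/M]$. Each triple in $E$ has sum zero, and its $j$th coordinate lies in $\ker\phi_j$.

4. Let $\pi_j$ be the $j$th coordinate map. Its kernel in $E$ contains a copy of $Z_{kl}$, where $\{j,k,l\}=\{1,2,3\}$. Hence
$$|\pi_jE|\lesssim[\rho^2/M]/[\rho/M]\le\rho.$$
Choose $T_j=\pi_jE+P_j(\lambda)$ with $|T_j|\asymp\rho$.

The tile is $T=T_1+T_2+T_3$. It has rank $O(d)$ and lies in $D(18)$, and $T_j\subseteq T\cap\ker\phi_j$. The kernel of addition on $T_1\times T_2\times T_3$ contains $E$, so

$$|T|\lesssim\rho^3/[\rho^2/M]\le\rho M.$$

Lemma 5.1 with $\kappa=1$ proves Theorem 2(a). $\square$

For fixed $d$, both (2) and a description of $T$ can be computed in time polynomial in the binary length of the input. Lattice points in rational polytopes of fixed dimension, and their linear images, can be counted in polynomial time [Bar94, BW03]. Each $\lambda$ can be found among $O(\log(2N))$ powers of $1/2$.

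### 5.2 Progressions as vector spaces

For four arrays we will also need quotients of progressions. We pass to a limit in which Lemma 3.1 becomes exact linear algebra.

Let $\rho=\rho_\ell$ if $m=4$, and $\rho=\min(\rho_\ell,M^{\lambda_m})$ if $m\ge5$. By Lemma 5.1, the rest of Theorem 2 follows from the next lemma, applied with a sufficiently small $\epsilon$.

**Lemma 5.2.** *Fix $d$, $m\ge4$ and $0<\epsilon<1$. For some $\ell\ge m$, every nest and every $M$ admit a progression $T\subseteq D(\ell)$ of rank at most $\ell$ with*

$$|T\cap\ker\phi_j|\ge\rho/\ell\quad\text{for all }j,\qquad|T|\le\ell\,\Lambda^\epsilon\rho M.$$

The proof occupies the rest of this section. Suppose the lemma fails, and choose a counterexample for each $\ell\ge m$. Fix a nonprincipal ultrafilter on these indices. "Almost all $\ell$" means all $\ell$ in some member of the ultrafilter.

Let $\mathbb D$ be the space of real sequences modulo those bounded for almost all $\ell$. It is a totally ordered real vector space. The counterexamples define elements $\log\rho$, $\log M$ and $\mu=\log\Lambda$ of $\mathbb D$.

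Let $A=(A_\ell)$ be a sequence of progressions of bounded rank in a fixed power of $\mathbb Z^d$. Let $\langle A\rangle$ consist of the sequences $(x_\ell)$ of rational vectors for which there are positive integers $k,k'$ with $kx_\ell\in A_\ell(k')$ for almost all $\ell$. We identify sequences that agree for almost all $\ell$. Then $\langle A\rangle$ is a $\mathbb Q$-vector space, and we define

$$\dim\langle A\rangle=(\log|A_\ell|)_\ell\in\mathbb D.$$

This is well defined and monotone, by Lemma 3.1(a) and the following implication:

$$\langle A\rangle\subseteq\langle A'\rangle\ \Longrightarrow\ \text{for some }k,k',\ \ \{ka:a\in A_\ell\}\subseteq A'_\ell(k')\text{ for almost all }\ell.\tag{5}$$

To prove (5), suppose its conclusion fails. Then for each $n$, almost every $A_\ell$ contains an $x$ with $n!\,x\notin A'_\ell(n\cdot n!)$. Choose $x_\ell$ to be such an element for the largest possible $n\le\ell$, or $0$ if there is none. This sequence lies in $\langle A\rangle$ but not in $\langle A'\rangle$.

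The operations of Section 3 commute with dilation, so they give the usual products, images, kernels, sums and intersections of these vector spaces.

From now on, a *space* is a quotient $\langle A\rangle/\langle B\rangle$, with dimension $\dim\langle A\rangle-\dim\langle B\rangle$. Its *subspaces* are the intermediate quotients $\langle A'\rangle/\langle B\rangle$. *Maps* are those induced by fixed rational matrices. Spaces are closed under direct sums, kernels, images, preimages and cokernels, and they have two properties:

- **Rank–nullity holds.** Without quotients this is Lemma 3.1(b). For a map $f$ into a quotient by $\langle B'\rangle$, apply that case to $(x,y)\mapsto fx-y$ on $\langle A\rangle\times\langle B'\rangle$.
- **Every intermediate dimension occurs** between two nested subspaces. This is Lemma 3.1(c).

Intervals show that spaces of arbitrarily large dimension exist.

### 5.3 Reflections

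A *problem* is a finite bipartite graph directed from *sources* $i$ to *sinks* $k$. Each vertex $v$ carries a space $U_v$ and a weight $a_v\in\mathbb D$. Each edge $i\sim k$ carries a map $f_{ki}:U_i\to U_k$. A *solution* consists of subspaces $B_v\subseteq U_v$ with

$$f_{ki}B_i\subseteq B_k,\qquad\dim B_i\ge a_i\text{ at sources},\qquad\dim B_k\le a_k\text{ at sinks}.$$

A *test* consists of integers $r_v\ge0$ and a rational $r_k\times r_i$ matrix $\Gamma_{ki}$ for each edge. The problem *passes* the test if

$$\dim\ker\Big((\Gamma_{ki}\otimes f_{ki}):\bigoplus_iU_i^{r_i}\to\bigoplus_kU_k^{r_k}\Big)\ \ge\ \sum_ir_ia_i-\sum_kr_ka_k.$$

It is *consistent* if it passes every test. These conditions are analogous to the inequalities between homomorphism spaces and the Euler form of a quiver; compare [CB96].

A consistent problem has $a_i\le\dim U_i$ at sources and $a_k\ge0$ at sinks. Deleting a source preserves consistency. Call a source *idle* if $a_i\le0$. A solution found after deleting an idle source extends by $B_i=0$.

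For $\theta\ge0$, let $\mathcal P_\theta$ be the following problem on a star. Its sources are the $\langle P_j\rangle$, each of weight $\log\rho$. Its sink is $\langle D\rangle$, of weight $\log\rho+\log M+\theta$. Its maps are inclusions.

After clearing denominators, a test of $\mathcal P_\theta$ is a labeled integer $c\times n$ matrix $\Gamma$. If $n\le c$, the test is passed trivially. Otherwise it is passed because $\rho\le\rho_\Gamma$ for all large $\ell$. Thus $\mathcal P_\theta$ is consistent.

It suffices to solve $\mathcal P_{\epsilon\mu}$. Indeed, by (5) the source subspaces of a solution are represented by progressions $T_{j,\ell}\subseteq P_{j,\ell}(k')$ of bounded rank. Their sum satisfies Lemma 5.2 for almost all $\ell$, a contradiction.

Following [BGP73], define the *reflection* $\mathcal P^+$ of a problem $\mathcal P$ by reversing all edges and replacing the data at each old sink by

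$$U_k^+=\ker\Big(\bigoplus_{i\sim k}U_i\to U_k\Big),\qquad a_k^+=\sum_{i\sim k}a_i-a_k.$$

The new maps are the coordinate projections. For three arrays, the first reflection produces the triangles.

**Lemma 5.3.** *Suppose $0\le a_i\le\dim U_i$ at every source of $\mathcal P$. Then $\mathcal P$ is solvable if and only if $\mathcal P^+$ is, and $\mathcal P$ is consistent if and only if $\mathcal P^+$ is.*

*Proof.* Given a solution of $\mathcal P$, shrink each $B_i$ to dimension exactly $a_i$, and take $B_k^+=\ker(\bigoplus_{i\sim k}B_i\to B_k)$. Given a solution of $\mathcal P^+$, enlarge each $B_i$ to dimension exactly $a_i$, and take $B_k=\sum_{i\sim k}f_{ki}B_i$. In both cases rank–nullity gives the required dimensions.

For consistency, fix the $r_k$ and choose rational subspaces $R_i\subseteq\bigoplus_{k\sim i}\mathbb Q^{r_k}$. Let $\mathcal K$ be the space of families $y_{ik}\in U_i^{r_k}$, indexed by edges, such that

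$$(y_{ik})_k\in R_i\otimes U_i\quad\text{for each }i,\qquad\sum_{i\sim k}f_{ki}y_{ik}=0\quad\text{for each }k.$$

We claim that consistency of either problem is equivalent to the validity, for all these choices, of

$$\dim\mathcal K\ge\sum_i(\dim_{\mathbb Q}R_i)\,a_i-\sum_kr_ka_k.\tag{6}$$

A test of $\mathcal P$ gives maps $\mathbb Q^{r_i}\to\bigoplus_{k\sim i}\mathbb Q^{r_k}$. Let $R_i$ be their images. The kernel of the test has dimension $\dim\mathcal K+\sum_i(r_i-\dim_{\mathbb Q}R_i)\dim U_i$. Since $\dim U_i\ge a_i$, the test follows from (6), and it equals (6) when the maps are injective.

A test of $\mathcal P^+$ gives maps $\bigoplus_{k\sim i}\mathbb Q^{r_k}\to\mathbb Q^{r_i}$. Let $R_i$ be their kernels. The test reads

$$\dim\mathcal K\ge\sum_i\Big(\sum_{k\sim i}r_k-r_i\Big)a_i-\sum_kr_ka_k.$$

Since $a_i\ge0$, it follows from (6), and it equals (6) when the maps are surjective. $\square$

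In particular, the lemma applies to every consistent problem without idle sources.

We also need a *backward step*. Let $\mathcal Q$ be consistent, with sources now denoted by $k$ and sinks by $i$.

1. At each source, let $N_k$ be the common kernel of the outgoing maps. Replace $U_k$ by $U_k/N_k$ and subtract $\dim N_k$ from its weight. Both sides of each test drop equally, and solutions pull back.
2. At each sink, add a direct summand to ensure $\dim U_i\ge a_i$. This affects neither tests nor solvability.
3. Reverse the edges. Replace $U_k$ by the cokernel of $U_k\to\bigoplus_{i\sim k}U_i$, and replace $a_k$ by $\sum_{i\sim k}a_i-a_k$.

Call the result $\mathcal Q^-$. Its reflection is isomorphic to the problem obtained after step 2, and its sources satisfy the hypothesis of Lemma 5.3. Hence $\mathcal Q^-$ is consistent, and $\mathcal Q$ is solvable if $\mathcal Q^-$ is.

### 5.4 Verifying that the reflections terminate

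**Lemma 5.4.** *A consistent problem on a disjoint union of stars, each with at most three leaves, is solvable.*

*Proof.* Treat the stars separately, and induct on the number of leaves. An isolated vertex is immediate. If a source is idle, delete it and use induction. Otherwise reflect.

This cannot continue forever. Start at a stage where the center is a sink of weight $v\ge0$, and let $z$ be the total weight of the leaves. The total source weights after successive reflections are:

| Leaves | Successive totals |
|---|---|
| 1 | $z-v,\ -v$ |
| 2 | $z-v,\ z-2v,\ -v$ |
| 3 | $z-v,\ 2z-3v,\ z-2v,\ z-3v,\ -v$ |

So an idle source appears. $\square$

*Proof of Lemma 5.2.* The pattern $z_1=\dots=z_m$, with one column per array, gives $\log\rho\le(m-1)\mu$. If $\mu=0$, the zero subspaces solve $\mathcal P_{\epsilon\mu}$. Assume $\mu>0$.

**Case 1: $m=4$.** Let $\alpha$ and $\beta$ be the total weights of the sources and of the sinks, counting the center twice. Put $e=\alpha-\beta$. The definitions give:

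- A reflection preserves $e$ and replaces $\alpha$ by $\alpha+e$.
- A backward step replaces $e$ by $e-\nu$ and $\beta$ by $\beta-(e-\nu)$. Here $\nu\ge0$ is the total of the $\dim N_k$, again counting the center twice.

Apply $t=\lceil8/\epsilon\rceil$ backward steps to $\mathcal P_0$ and $\mathcal P_{\epsilon\mu}$ side by side, adding summands large enough for both. The two runs have the same spaces and therefore the same values of $\nu$.

In the first run, $e_1\ge\dots\ge e_t$ and $\beta_0\le8\mu$. Consistency gives

$$0\le\beta_t=\beta_0-\sum_{s=1}^te_s\le8\mu-te_t,$$

so $e_t\le\epsilon\mu$.

In the second run, marked by primes, $e'_s=e_s-2\epsilon\mu$ throughout. Thus $e'_t\le-\epsilon\mu$, and

$$\alpha'_t\le\beta'_t\le10\mu+t|e'_t|\le(10/\epsilon+t)\,|e'_t|.$$

Now reflect this last problem repeatedly, as long as it has no idle source. Each reflection lowers $\alpha'$ by $|e'_t|$, so an idle source appears after finitely many steps. Delete it and apply Lemma 5.4. Undoing the reflections and backward steps solves $\mathcal P_{\epsilon\mu}$.

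**Case 2: $m\ge5$.** Use only reflections. Whenever the center is a sink, the leaves have a common weight $x_s$ and the center has weight $x_{s-1}+x_s$, where

$$x_0=\log M+\epsilon\mu,\qquad x_1=\log\rho,\qquad x_{s+1}=(m-2)x_s-x_{s-1}.$$

With $\lambda=\lambda_m$, we have $\log\rho\le\lambda\log M$, so

$$x_{s+1}-\lambda x_s=\lambda^{-s}(x_1-\lambda x_0)\le-\lambda\epsilon\mu.$$

While $x_s$ is positive, it therefore falls by at least $\lambda\epsilon\mu$ per step. So a source eventually becomes idle. By symmetry all sources are then idle, and the zero subspaces form a solution. $\square$

This completes the proof of Theorem 2.

## 6 Limits of the Bounds

### 6.1 Four arrays have no finite formula

For integers $q\ge1$ and $\sigma\ge4$, consider

$$A_1(x),\ A_2(y),\ A_3(x+y),\ A_4(x+\sigma y),\qquad0\le x<\sigma^{q+1},\quad0\le y<\sigma^q.\tag{7}$$

**Theorem 3.** *(a) For fixed $q$ and $4\le M\le\sigma$, the nest (7) satisfies*

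$$M^{q/(q+1)}\lesssim N/\mathcal W\le M^{2q/(2q+1)}\exp\big(O((\log M)^{2/3})\big).$$

*(b) There is no finite set $\mathcal E$ of exponents such that every nest (7) has $\mathcal W\asymp\max_{e\in\mathcal E}c_eM^{-e}$ for all $M$, with absolute implied constants. This holds even if the $c_e\ge0$ depend arbitrarily on the nest.*

*(c) Fix $r\ge1$, and let $\sigma/M^2$ be sufficiently large in terms of $r$. Then every progression $T$ of rank $r$ with footprint $F\le M$ in (7) has $|T|/F\lesssim M^{2r/(2r+1)}$.*

For $q>2r$, parts (a) and (c) show that tiles of rank $r$ miss the optimal reuse by a power of $M$.

*Proof.* (a) We use digit sets of the kind that appear in [KŁ06]. Put $s=\lfloor M^{1/(q+1)}/2\rfloor$ and

$$T=\Big\{\Big(\sum_{i=0}^qu_i\sigma^i,\ \sum_{i=0}^{q-1}v_i\sigma^i\Big):u_i,v_i\in\mathbb Z,\ |u_i|,|v_i|\le s\Big\}\subseteq D.$$

It has $(2s+1)^{2q+1}$ points, of which at least $(2s+1)^q$ lie in each kernel. Lemma 5.1 gives the first inequality.

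For the second, take variables $(0,y_i)\in P_1$ for $0\le i\le q$ and $(x_i,0)\in P_2$ for $1\le i\le q$. Require $(-x_i,y_{i-1})$ to equal a further variable in $P_4$, and $(-x_i,y_i)$ to equal a further variable in $P_3$. This pattern has $n=4q+1$ and $c=2q$. It forces $x_i=y_i=\sigma^iy_0$. Since $|y_q|<\sigma^q$, its only solution is zero. Apply Theorem 1(b).

(b) Suppose $\mathcal E$ exists. Fix $q$ and let $\sigma\to\infty$. Taking $M=4$ in (a) shows $\max_ec_e/N\asymp1$. Pass to a subsequence on which every $c_e/N$ converges, and let $e$ be the least exponent with a positive limit. Take this limit in (a) for each fixed $M$, and then let $M\to\infty$. We get

$$\frac q{q+1}\le e\le\frac{2q}{2q+1}.$$

No finite set meets all these intervals.

(c) Use the same pattern with $r$ in place of $q$ and $T\cap\ker\phi_j$ in place of $P_j$. By Lemma 3.1, the number of solutions is $\gtrsim(|T|/F)^{4r+1}/|T|^{2r}$. It suffices to show that there is no nonzero solution.

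A nonzero solution would put $(0,\sigma^iy_0)$ in $T$ for $0\le i\le r$, with $y_0\ne0$. Combinations of these with coefficients in $\{0,\dots,\sigma-1\}$ give $\sigma^{r+1}$ distinct points of $T((r+1)\sigma)$. By Lemma 3.1(a), this set has $O(\sigma^r|T|)$ points. Hence $\sigma\lesssim|T|\le M^2$, a contradiction. $\square$

### 6.2 Five arrays defeat HBL inequalities

Let $M>1$ be a ninth power, $k=9M^2$, and $t=2^{2+18k^2(k+4)}$. Consider

$$A_1(x),\ A_2(y,z),\ A_3(x+y),\ A_4(x+t^ky),\ A_5(x+(t+1)^ky),\tag{8}$$

with $0\le x<t^{9k-1}$, $0\le y<t^{8k-1}$ and $0\le z<M^{1/9}$.

**Theorem 4.** *(a) The nest (8) has $\mathcal W\ge N/(18M^{134/135})$.*

*(b) Suppose $|V|\le C\prod_j|\phi_jV|^{s_j}$ for all boxes $V\subseteq\mathcal I$, where $C$ and $s_j\ge0$ may depend on the nest. Then*

$$CF^{\sum_js_j}\ge\min(N,MF/2)\qquad\text{for every }F\ge M.$$

By (b), the round argument applied to any such inequality, with any round length, proves at most $O(N/M)$. By (a), this is too small by a factor $\Omega(M^{1/135})$. The proof is in Appendix A.

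## 7 Application to Dilated and Parallel Convolutions

Replace the spatial subscripts of $Image$ in (1) by $\delta_wr+\sigma_ww$ and $\delta_hs+\sigma_hh$, with arbitrary positive strides and dilations. Then $\tau=\tau_w\tau_h$, where $\tau_w$ counts solutions of $\delta_wr+\sigma_ww=0$ with $|r|<R$ and $|w|<W$. Thus

$$\tau_w\asymp1+\gcd(\sigma_w,\delta_w)\min(W/\delta_w,\ R/\sigma_w),$$

and similarly for $\tau_h$. With no further assumptions on the parameters, Theorem 2(a) gives

$$\mathcal W\asymp\max\Big(BKWH,\ CKRS,\ \frac N{K\tau},\ \frac NM,\ \frac N{(M\tau)^{1/2}}\Big).$$

The same tiles determine how much data a processor must access in a parallel execution. For (1), lower bounds of this kind appear in [CDDHH22].

**Corollary 7.1.** *Divide the iterations of a three-array nest among $q\le N$ processors, and put $n=N/q$. The least possible maximum footprint is $\asymp F_*$, with constants depending only on $d$, where*

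$$F_*=\max_{j\ne k}\Big(1,\ \frac n{p_j},\ \Big(\frac n{p_{jk}}\Big)^{1/2},\ \Big(\frac n{p_{123}}\Big)^{1/3},\ \Big(\frac{n^2}\tau\Big)^{1/3}\Big).$$

*Proof.* Some processor has at least $n$ iterations, so (3) and Lemma 4.2 give the lower bound.

The construction of Section 5.1 works for any real $M\ge1$. Take $M=F_*$, so that $\rho_*M\ge n$, and distribute the $O(N/|T|)$ tiles evenly. Each processor then has footprint $\lesssim(1+n/|T|)\,|T|/\rho_*\lesssim M$. $\square$

## 8 Conclusions and Future Work

For reorderable nests with arbitrary strides and loop bounds, lattice point counts determine the optimal communication within a constant for three arrays, and within $O(\Lambda^\epsilon)$ for four. With five arrays, HBL inequalities no longer suffice. Three questions remain.

**Moderate strides:** Theorem 4 uses strides of size $2^{\Theta(M^8)}$. We do not know whether a polynomial gap occurs when all parameters are polynomial in $M$.

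**The cost for five or more arrays:** Theorems 1(b) and 2(c) match, up to arbitrarily small powers of $\Lambda$, when $\rho_\ell\le M^{\lambda_m}$. We have no general formula beyond that range.

**Implementation:** Our tiles may overlap, and their positions come from a greedy covering. The number $\ell$ in Theorem 2 comes from a compactness argument. A compiler would need explicit constants and a compact way to enumerate the tiles.

## References

[Bar94] A. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Math. Oper. Res.* 19, 1994.

[BCDZ25] J. Brakensiek, Y. Chen, M. Dhar, Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. arXiv:2510.13775.

[BGP73] I. N. Bernstein, I. M. Gelfand, V. A. Ponomarev. Coxeter functors and Gabriel's theorem. *Russian Math. Surveys* 28, 1973.

[BW03] A. Barvinok, K. Woods. Short rational generating functions for lattice point problems. *J. Amer. Math. Soc.* 16, 2003.

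[CB96] W. Crawley-Boevey. On homomorphisms from a fixed representation to a general representation of a quiver. *Trans. Amer. Math. Soc.* 348, 1996.

[CDDHH22] A. Chen, J. Demmel, G. Dinh, M. Haberle, O. Holtz. Communication bounds for convolutional neural networks. arXiv:2204.08279.

[CDKSY13] M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068.

[CDKSY15] M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. On Hölder–Brascamp–Lieb inequalities for torsion-free discrete Abelian groups. arXiv:1510.04190.

[DD18] J. Demmel, G. Dinh. Communication-optimal convolutional neural nets. arXiv:1802.06905.

[DD20] G. Dinh, J. Demmel. Communication-optimal tilings for projective nested loops with arbitrary bounds. arXiv:2003.00119.

[DR16] J. Demmel, A. Rusciano. Parallelepipeds obtaining HBL lower bounds. arXiv:1611.05944.

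[GGMT25] W. T. Gowers, B. Green, F. Manners, T. Tao. On a conjecture of Marton. *Ann. of Math.* 201, 2025.

[GK16] V. Guruswami, S. Kopparty. Explicit subspace designs. *Combinatorica* 36, 2016.

[GN14] Y. Geng, C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Trans. Inform. Theory* 60, 2014.

[HK81] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[KŁ06] S. Konyagin, I. Łaba. Distance sets of well-distributed planar sets for polygonal norms. *Israel J. Math.* 152, 2006.

[KT99] N. H. Katz, T. Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.* 6, 1999.

[KV83] V. A. Kaimanovich, A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.

[OLPSR19] A. Olivry, J. Langou, L.-N. Pouchet, P. Sadayappan, F. Rastello. Automated derivation of parametric data movement lower bounds for affine programs. arXiv:1911.06664.

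[Tao10] T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.* 19, 2010.

[TV06] T. Tao, V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.

## Appendix A: Proof of Theorem 4

We lift small sets of iterations to sets of polynomials, and show that subspaces of small dimension satisfy a stronger rank inequality than the whole space does. The use of Wronskians for this purpose comes from subspace designs [GK16]. Subspace designs were combined with the discrete HBL inequality in [BCDZ25], for list recovery of codes.

We use the following theorem of [CDKSY13, CDKSY15]. Let $\psi_j$ be homomorphisms from a finitely generated free abelian group $G$ to free abelian groups, and let $s_j\in[0,1]$. If $\operatorname{rank}G'\le\sum_js_j\operatorname{rank}\psi_jG'$ for every subgroup $G'$, then $|V|\le\prod_j|\psi_jV|^{s_j}$ for every finite nonempty $V\subseteq G$.

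In this appendix, $\dim$ is ordinary dimension over $\mathbb Q$. On pairs $(x,y)\in\mathbb Q[u]^2$, define $\psi_1=x$, $\psi_2=y$, and $\psi_j=x+g_jy$ for $j=3,4,5$, where

$$g_3=1,\qquad g_4=u^k,\qquad g_5=(u+1)^k.$$

**Lemma A.1.** *Let $U\subseteq\mathbb Q[u]^2$ be a subspace of dimension $h\le k$ whose second coordinates all have degree less than $8k$. Put $b_j=\dim\psi_jU$. Then*

$$45h\le24b_1+21b_2+21b_3+14b_4+7b_5.$$

*Proof.* Let $X=\{x:(x,0)\in U\}$ and $Y=\{y:(0,y)\in U\}$. Then $\dim X=h-b_2$ and $a:=\dim Y=h-b_1$. For $j\ge3$, let $Y_j=\{y\in Y:g_jy\in X\}$. Rank–nullity for $\psi_j$ on $X\oplus Y$ gives

$$\dim Y_j\ge\dim X+\dim Y-b_j.$$

Consider three functions of a nonzero polynomial: its order $\omega_0$ at $0$, its order $\omega_{-1}$ at $-1$, and $\omega_\infty=8k-1-\deg$. On the nonzero elements of an $n$-dimensional space, each takes exactly $n$ values. On $Y$ these values are nonnegative. Let $w_0,w_{-1},w_\infty$ be their respective sums on $Y$.

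Take $(\omega,j)$ to be one of $(\omega_0,4)$, $(\omega_\infty,4)$ and $(\omega_{-1},5)$. Multiplication by $g_j$ shifts $\omega$ by a constant, which is $k$ or $-k$. Form a bipartite graph on the values of $\omega$ on $Y$ and on $X$. For $i\in\{3,j\}$ and nonzero $y\in Y_i$, join $\omega(y)$ to $\omega(g_iy)$.

This graph is a disjoint union of paths. Its number of components is

$$\dim X+\dim Y-\dim Y_3-\dim Y_j\ \le\ e_j:=b_1+b_2+b_3+b_j-2h.$$

The $Y$-vertices on one path form an arithmetic progression of nonnegative integers with difference $k$. If there are $n$ of them, their sum is at least $kn(n-1)/2\ge k(6n-21)$, because $(n-6)(n-7)\ge0$. Summing over the paths and over the three choices gives

$$w_0+w_{-1}+w_\infty\ge k\big(18a-21(2e_4+e_5)\big).\tag{9}$$

The Wronskian of a basis of $Y$ is nonzero, and a change of basis multiplies it by a scalar. Using bases with distinct orders, we see that it vanishes to order at least $w_p-\binom a2$ at $p=0,-1$. Using a basis with distinct degrees, we see that its degree is at most $a(8k-1)-w_\infty-\binom a2$. Since $a\le k$, it follows that

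$$w_0+w_{-1}+w_\infty\le a(8k-1)+\binom a2\le9ak.$$

This also holds when $a=0$. With (9), it gives $3(h-b_1)\le7(2e_4+e_5)$, which is the claim. $\square$

**Lemma A.2.** *Let $V$ be a set of at most $k$ iterations of (8) with a common value of $z$. There is a set $\tilde V\subseteq\mathbb Z[u]^2$, with second coordinates of degree less than $8k$, such that $|\tilde V|=|V|$ and $|\psi_j\tilde V|\le|\phi_jV|$ for all $j$.*

*Proof.* Put $\eta=2^{-k-4}$. Let $\xi$ range over the at most $2k$ numbers occurring as $x$ or $y$ in $V$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le Q\le\eta^{-18k^2}=t/4$ such that every $Q\xi/t^i$, for $1\le i\le9k$, is within $\eta$ of an integer $n_i(\xi)$.

Set $n_0(\xi)=Q\xi$ and

$$\tilde\xi(u)=\sum_{i=0}^{9k-1}\big(n_i(\xi)-t\,n_{i+1}(\xi)\big)u^i.$$

The loop bounds give $n_{9k}(\xi)=0$, so $\tilde\xi(t)=Q\xi$. They also give $n_i(y)=0$ for $i\ge8k$, so $\deg\tilde y<8k$. Every coefficient has absolute value at most $2\eta t$.

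Let $\tilde V=\{(\tilde x,\tilde y):(x,y,z)\in V\}$. Evaluation at $t$ shows $|\tilde V|=|V|$.

Suppose two points of $V$ have the same $j$th subscript. The difference of their lifted $\psi_j$-values is an integer polynomial vanishing at $t$. Its coefficients have absolute value at most $4(1+2^k)\eta t<t$. Its lowest nonzero coefficient would be divisible by $t$, so the polynomial is zero. $\square$

*Proof of Theorem 4(a).* Let $V$ have footprint $F\le3M$. The first two subscripts determine the iteration, so $|V|\le F^2\le k$. Let $V_z$ be the slice at $z$, and put $n_z=|\phi_2V_z|$, so that $\sum_zn_z\le F$.

Lift each nonempty $V_z$ by Lemma A.2. The span of the lift has dimension at most $k$, so Lemma A.1 supplies the rank condition for the group that the lift generates. The HBL theorem gives $|V_z|\le F^{66/45}n_z^{21/45}$. By concavity over the $M^{1/9}$ slices,

$$|V|\le F^{87/45}\,(M^{1/9})^{24/45}\le3M^{134/135}F.$$

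Apply Lemma 4.1. $\square$

*Proof of Theorem 4(b).* Put $Z=M^{1/9}$ and $F_0=4t^{9k-1}$. Since $(t+1)^k\le3t^k$, the footprint of $\mathcal I$ is at most $F_0$. This settles the case $F\ge F_0$.

Otherwise, write $F=F_0^\theta$ with $0<\theta<1$. Applying the assumed inequality to $\{0\}\times\{0\}\times\{0,\dots,Z-1\}$ and to $\mathcal I$ gives

$$Z\le CZ^{s_2},\qquad t^{17k-2}Z\le C\,(t^{8k-1}Z)^{s_2}\prod_{j\ne2}F_0^{s_j}.$$

Raise these to the powers $1-\theta$ and $\theta$, and multiply. We have $Zt^{(8k-1)\theta}\le ZF^{8/9}\le F$ and $F_0\le t^{9k}$. Hence

$$CF^{\sum_js_j}\ge Zt^{(17k-2)\theta}\ge ZF^{(17k-2)/(9k)}\ge FM^{1-2/(9k)}\ge FM/2.\qquad\square$$
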